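# A Mediated Folk Theorem for Bayesian Repeated Games with Restarts

Claude

*Autonomous unpublished manuscript*

## Abstract

In a repeated game with restarts, anonymous agents can leave a partner at any time and start over with a stranger. We study steady states of such games when agents are long-lived and have private types. Agents observe actions but not payoffs, which is no restriction under private values. Suppose that each relationship has a mediator that can only make recommendations and knows nothing about other relationships. For every finite two-player Bayesian game, we show that the limits of approximate equilibrium outcomes form an explicit polytope: no type may envy another on average, and none may gain by restarting after every round. An optimal outcome can therefore be found by linear programming. The construction uses break-ups on the path of play to control what agents believe about their partners. Under conditions on strictness, dimension and final repayment, the equilibria can be made exact. With private values and private information on one side only, the whole polytope is attained without a mediator. With private information on both sides this fails, and maximizing welfare without a mediator is (weakly) NP-hard.

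## 1 Introduction

Anonymity is usually an obstacle to cooperation, since an agent who can leave cannot be punished for long. Berker and Conitzer [2024] show how a *hazing period* at the start of each relationship overcomes this obstacle when payoffs are commonly known. In their equilibria nobody ever leaves. They point out that with private types, restarts may occur on the path of play, and they leave this case open.

Such restarts can achieve things that permanent partners cannot. Consider the game in Table 1 between a host and a guest. Half of the guests are beggars and half are patrons, and the host cannot tell them apart. Each player can choose to feed ($F$), trade ($T$) or abstain ($N$).

| Action pair | Beggar | Patron | Host |
|---|---|---|---|
| $(F,F)$ | 4 | −1 | −1 |
| $(T,T)$ | −1 | 2 | 2 |
| any other | 0 | 0 | 0 |

*Table 1: Payoffs of a game with two types of guest.*

It is efficient to feed beggars and trade with patrons. Neither guest then envies the other, and hosts earn $1/2$ on average. Yet permanent partners cannot come close to this outcome, however patient they are. A host who is confident that she faces a beggar will abstain (Appendix A.1).

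Now allow restarts. After a short hazing period at $(N,N)$, every guest is fed for a random number of rounds with mean $L$. Then beggars leave, while patrons stay and trade for about $L^2$ rounds. Patrons look for a new host about $L$ times less often than beggars, so a stranger is a patron with probability about $1/L$. Relative to her average of $1/2$, a host loses $\frac32L$ by feeding a stranger, and she expects to gain $\frac1L\cdot\frac32L^2$ afterwards. She is almost sure that her guest is a beggar, and she is still willing to feed him. As $L$ grows, the outcome becomes efficient.

Break-ups have thus done the work of a binding contract, by determining who is looking for a partner. This raises the question that we study: which outcomes can anonymous agents with private types sustain, and can we compute the best one?

### 1.1 Related Work

Berker and Conitzer [2024] minimize total hazing in symmetric games. Fleischmann et al. [2025] treat asymmetric games, and Russell et al. [2026] study replicator dynamics. All three assume complete information. Berker and Conitzer also ask about *partial anonymity*, where agents may disclose their histories; Remark 1 addresses this.

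Our steady state and payoff criterion follow Fujiwara-Greve and Okuno-Fujiwara [2009]. Izquierdo and Izquierdo [2025] prove a folk theorem for such populations under complete information. The closest works with private types are Ghosh and Ray [1996], Kranton [1996] and Rob and Yang [2010]. They show that the composition of the pool of strangers can sustain cooperation, for particular social dilemmas and classes of equilibria. We use this effect to characterize the limit outcomes of arbitrary games, and we know of no earlier such characterization. Friedman and Resnick [2001] and Pei [2024] study erasable records.

With permanent partners, repeated games with incomplete information go back to Aumann and Maschler [1995], and our limit notion follows the uniform equilibria of that literature. Hart [1985] describes the one-sided case by martingales, and Shalev [1994] simplifies this under private values. Pęski [2014] treats discounting with private information on several sides, under additional assumptions. There, beliefs form a martingale. Here, beliefs *conditional on the relationship surviving* need not, and this is what makes the answer simple.

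Our mediators are those of Forges [1986] and Myerson [1986]. Zhang and Sandholm [2022] show that mediators make optimal equilibria tractable in finite extensive-form games, and Littman and Stone [2005] use the folk theorem to compute equilibria under complete information. Our probabilities of different orders of magnitude resemble the lexicographic beliefs of Blume et al. [1991].

### 1.2 Overview

Section 2 defines the model. Section 3 proves the main result: with a mediator, the limits of approximate equilibrium outcomes form a polytope $\mathcal P$ (Theorem 1). Section 4 gives sufficient conditions for exact equilibria (Theorem 2). Section 5 removes the mediator for a class of games with one-sided information, including all those with private values (Theorem 3). Section 6 shows that maximizing welfare takes polynomial time with a mediator and is NP-hard without one (Theorem 4). Section 7 lists what remains open.

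## 2 Preliminaries

### 2.1 Problem Instance

A Bayesian game $\Gamma$ has two roles. Role $i\in\{1,2\}$ has:

- a finite set of types $\Theta_i$, with a full-support distribution $p_i$;
- a finite set of actions $A_i$;
- a payoff function $u_i:\Theta\times A\to[-1,1]$, where $\Theta=\Theta_1\times\Theta_2$ and $A=A_1\times A_2$.

We extend payoffs linearly to distributions. The sets $\Theta_1$ and $\Theta_2$ are disjoint. The role of a type $t$ is always written $i$, and its share is $p_t$. We put $M=|\Theta||A|$ and write $\|\cdot\|$ for the $\ell_1$ norm.

The game has *private values* if $u_i$ does not depend on $\theta_{-i}$. It is *one-sided* if $|\Theta_2|=1$. An agent observes her own type and the actions in her own relationships. As in Aumann and Maschler [1995], she does not observe realized payoffs. Under private values she can compute them anyway.

### 2.2 Equilibria with Restarts

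Each role is filled by a unit mass of agents, all of whom are paired in every round. After any round, either partner may leave. Each agent also retires independently with probability $1-\sqrt\beta$ per round and is replaced by a newcomer of the same type. A pair therefore escapes retirement with probability $\beta$. Agents without partners are paired uniformly at random before the next round. Each agent maximizes her expected lifetime payoff.

A relationship may use a *mediator*. It privately collects a report from each partner at the start, observes their actions, and sends them signals before and after each round. Reports and signals come from finite sets. The mediator has no access to other relationships and enforces nothing. When we say that it *ends* a relationship, it tells both partners to leave. This is self-enforcing, since either can leave alone.

A relationship is *unmediated* if its only device is a public coin, tossed after each round and before the decisions to leave. The coin has finitely many outcomes, and its law may depend on the public history. It is a special case of a mediator.

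A *convention* consists of a device and one strategy per type, used anew in each relationship. Let $D_\beta(\theta,a)$ be the expected number of rounds in which a pair of types $\theta$ plays $a$ during one relationship. Suppose that a mass $\lambda$ of pairs forms in each round, with type distributions $\pi_1,\pi_2$. The population's play is then

$$m(\theta,a)=\lambda\,\pi_1(\theta_1)\,\pi_2(\theta_2)\,D_\beta(\theta,a). \tag{1}$$

We call $(\lambda,\pi_1,\pi_2)$ the *steady state*, and $m$ the *outcome*, if the type marginals of $m$ are $p_1$ and $p_2$.

Sinkhorn [1967] shows that the rows and columns of a positive matrix can be scaled to any positive marginals with equal totals, with scalings unique up to a scalar factor. Since $\sum_aD_\beta(\theta,a)\ge1$, the steady state exists and is unique. By uniqueness and compactness, it is continuous in $D_\beta$.

For types $t,s$ of the same role, a signed measure $\nu$ on $\Theta\times A$ and a number $c$, define

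$$G_{t\to s}(\nu;c)=\sum_{\theta_{-i},\,a}\nu(s,\theta_{-i},a)\,\big(u_i(t,\theta_{-i},a)-c\big).$$

This is what $t$ gains, relative to $c$ per round, by taking the place of $s$. The *value* $v_t(m)$ is the average payoff of $t$, so that $G_{t\to t}(m;v_t(m))=0$. We write $v_t$ when $m$ is clear.

**Definition 1 (Stability).** A convention with outcome $m$ is **$\varepsilon$-stable** at $\beta$ if, for every type $t$ and every strategy for one relationship with a partner drawn from $\pi_{-i}$,

$$\mathbb E\Big[\sum_{\ell}\beta^\ell\,\big(u_i(t,\theta_{-i},a_\ell)-v_t(m)-\varepsilon\big)\Big]\le0. \tag{2}$$

The sum runs over the rounds $\ell=0,1,\dots$ until someone leaves. The convention is **stable** if it is $0$-stable.

Every restart puts an agent in the same position, and her expected lifetime is fixed. Hence (2) says exactly that no lifetime deviation gains more than $\varepsilon$ per round.

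**Definition 2 (Attainable outcome).** A distribution $m$ is **attainable** if for every $\varepsilon>0$ there is a convention that, for all $\beta$ close enough to 1, is $\varepsilon$-stable and has an outcome within $\varepsilon$ of $m$. It is **exactly attainable** if these conventions can be taken to be stable.

We will carry out our constructions at $\beta=1$, using the following *continuity argument*. Against each convention that we construct, an agent faces a finite Markov decision process in which every policy terminates, even without retirement. Its states do not depend on $\beta$, and its rewards and transitions are continuous at $\beta=1$. One of its finitely many stationary deterministic policies is optimal. Therefore strict inequalities at $\beta=1$, whether in (2) or against one-step deviations, persist for all $\beta$ close to 1.

## 3 Attainable Outcomes

**Definition 3 (The polytope $\mathcal P$).** A distribution $m$ on $\Theta\times A$ with type marginals $p_1,p_2$ belongs to $\mathcal P$ if:

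- **(IC)** $G_{t\to s}(m;v_t)\le0$ for all types $t,s$ of the same role;
- **(IR)** there are distributions $\gamma_j$ on $\Theta_j\times A_j$, for $j=1,2$, such that every type $t$ satisfies
$$d_t:=\max_{a_i}u_i(t,a_i,\gamma_{-i})\le v_t.$$

Since $v_t$ is linear in $m$, these conditions are linear in $(m,\gamma_1,\gamma_2)$. Condition (IC) would bind even a planner who could dictate all matches and actions. It holds only on average, so an agent may spend much of her life earning less than she could guarantee herself.

**Theorem 1.** *In every game $\Gamma$, the set of outcomes attainable with a mediator is $\mathcal P$.*

We first prove necessity.

**Lemma 1.** *If a convention is $\varepsilon$-stable at any $\beta$, its outcome satisfies (IC) and (IR) with $v_t+\varepsilon$ in place of $v_t$. Hence every attainable outcome is in $\mathcal P$.*

*Proof.* If $t$ uses the strategy of $s$, then by (1) the left side of (2) is $G_{t\to s}(m;v_t+\varepsilon)/(\lambda\pi_i(s))$. This gives (IC).

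For (IR), fix any report for role $i$. Let $\gamma_{-i}$ be the law of the partner's type and first action after that report. A type $t$ who sends it, plays $a_i$ regardless of her signal and then leaves earns $u_i(t,a_i,\gamma_{-i})$. The last statement follows by compactness. ∎

**Remark 1 (Partial anonymity).** Consider a richer system with records or directed matching, the same retirement process, and private types. Suppose an agent may return to newcomer status after any round. In a steady state, a newcomer of type $t$ still expects $v_t(m)$ per round. She can imitate another type for life, or be a newcomer in every round, and these are the only deviations that the proof uses. So the steady-state equilibrium outcomes of every such system lie in $\mathcal P$. By Theorem 1, they are all attainable by fully anonymous agents with a mediator.

### 3.1 Towers

To attain $m$, we want each agent to meet the other types in the proportions that $m$ prescribes, without being able to skip the unpleasant meetings. We will arrange a relationship in stages. At each stage, almost all surviving pairs have one designated pair of types. Each stage is much rarer and much longer than the one before, so each can account for any desired share of the population's time.

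A *block* is a measure $w\,(\delta_\theta\otimes\alpha)$, with weight $w>0$, a single pair of types $\theta$, and a distribution $\alpha$ on $A$. A *plan* consists of:

- a weight $w_0>0$ and full-support distributions $\gamma_j$ on $\Theta_j\times A_j$, with product $\gamma=\gamma_1\otimes\gamma_2$;
- for each $b\in A$, a finite list of blocks $\nu^b_1,\nu^b_2,\dots$, where $\nu^b_k$ has weight $w^b_k$, pair $\theta^b_k$ and distribution $\alpha^b_k$.

We require that $w_0\gamma+\sum_{b,k}\nu^b_k$ have type marginals $p_1,p_2$.

Let $\eta>0$ be at most every $w^b_k$ and every $w_0\gamma(\theta,b)$. Let $j^b(k,\theta)$ be the first index $j\ge k$ with $\theta^b_j=\theta$, or $\infty$ if there is none. With $\eta^\infty=0$, put

$$x^b_k(\theta)=\rho(\theta)\,\eta^{\,j^b(k,\theta)},\qquad
\rho(\theta)=\frac{\sum_{b,k:\ \theta^b_k=\theta}w^b_k}{\sum_{b,k}w^b_k\,\eta^{\,j^b(k,\theta)-k}}\le1 .$$

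If $\theta$ occurs in no list, set $\rho(\theta)=1$. Since $\eta\ge x^b_1(\theta)\ge x^b_2(\theta)\ge\cdots$, all probabilities in Algorithm 1 are at most 1.

> **Algorithm 1: The tower mediator**
>
> 1. Collect reports $\theta$. For round 0, privately recommend independent actions $b_i\sim\gamma_i(\cdot\mid\theta_i)$.
> 2. After round 0, announce stage 1 with probability $x^b_1(\theta)/(w_0\gamma(\theta,b))$. Otherwise end the relationship.
> 3. In each round of stage $k$, publicly recommend a fresh draw from $\alpha^b_k$. After each round, the stage is over with probability $\eta^k/w^b_k$.
> 4. When stage $k$ is over, announce stage $k+1$ with probability $x^b_{k+1}(\theta)/x^b_k(\theta)$. Otherwise end the relationship.
> 5. End the relationship whenever a recommendation is disobeyed.

In the *tower convention*, agents report truthfully, obey, and leave only when told to. Round 0 is the hazing: a newcomer goes through many one-round relationships before one of them continues.

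**Lemma 2.** *At $\beta=1$, the tower convention has the following properties.*

*(a) Its outcome is $w_0\gamma+\sum_{b,k}\tilde\nu^b_k$, where $\tilde\nu^b_k$ is the play in stage $k$ of list $b$, and $\sum_{b,k}\|\tilde\nu^b_k-\nu^b_k\|\le2\eta|\Theta|$.*

*(b) Suppose that type $t$ reports $s$, is recommended $b_i$, and then follows any strategy. For $|c|\le2$, her expected sum of $u_i-c$, multiplied by $w_0\gamma_i(s,b_i)$, is at most*

$$w_0\gamma_i(s,b_i)\,(d_t-c)+\sum_{b_{-i}}\max_{k\ge0}\sum_{j=1}^{k}G_{t\to s}(\nu^b_j;c)+8\eta M. \tag{3}$$

*Proof.* (a) Take $\lambda=w_0$, and let $\pi_i$ be the type marginal of $\gamma_i$. Round 0 then contributes $w_0\gamma$ to (1). A mass $x^b_k(\theta)$ of pairs $\theta$ enters stage $k$ of list $b$ in each round, and the stage has mean length $w^b_k\eta^{-k}$. Hence

$$\tilde\nu^b_k(\theta,a)=\rho(\theta)\,w^b_k\,\eta^{\,j^b(k,\theta)-k}\,\alpha^b_k(a).$$

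By the choice of $\rho$, every pair $\theta$ has the same total mass as in the plan. So this is the steady state. The mass of $\theta$ in the stages of other pairs is at most $\eta\sum_{b,k}w^b_k\le\eta$, and the same mass is missing from its own stages. Summing over $\theta$ gives the bound.

(b) Given $(s,b_i)$, the partner's type and first action have law $\gamma_{-i}$. So round 0 contributes at most $d_t-c$, and disobeying in round 0 ends the relationship.

Disobeying later yields at most 2 more than obeying and then leaving. At a cost of twice the probability of reaching stage 1, we may therefore assume that she always obeys and only chooses when to leave.

If she never leaves, she meets $\theta_{-i}$, sees $b_{-i}$ and reaches stage $k$ with probability $x^b_k(s,\theta_{-i})/(w_0\gamma_i(s,b_i))$. After scaling, the cost above is at most $2\eta M$, and stage $k$ contributes $G_{t\to s}(\tilde\nu^b_k;c)$.

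The recommendations within a stage and its length do not depend on types. Her belief throughout stage $k$ is thus proportional to $x^b_k(s,\cdot)$. Since lengths are memoryless, she faces a stopping problem with states $(b,k)$. It is optimal to leave, if at all, when some fixed stage of list $b$ is announced. This gives the partial sums in (3) with $\tilde\nu$ in place of $\nu$. Since $|u_i-c|\le3$, replacing $\tilde\nu$ by $\nu$ costs at most $6\eta|\Theta|$ by (a). ∎

### 3.2 Proof of Theorem 1

By (3), a deviator can do little better than collect a prefix of each list. We make every prefix look like a scaled copy of $m$.

Fix $m\in\mathcal P$, with values $v_t$, and fix $\varepsilon\in(0,1)$. Put $\delta=\varepsilon/8$. Mix each $\gamma_j$ from (IR) with the uniform distribution, giving the latter weight $\delta$. Then $d_t\le v_t+2\delta$ and $\gamma_i(s,b_i)\ge\delta/M$.

Let $\omega$ be the product of $p_1$, $p_2$ and the uniform distribution on $A$. Set

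$$w_0=\tfrac{\delta}{2}\min_{\theta,a}\omega(\theta,a),\qquad r=(1-\delta)m+(\delta\omega-w_0\gamma),\qquad \kappa=\frac{w_0\delta^2}{M},\qquad K=\Big\lceil\frac2\kappa\Big\rceil .$$

The measure $\delta\omega-w_0\gamma$ is positive everywhere. A *cycle* of a positive measure is the list of its $|\Theta|$ restrictions to single pairs of types, in a fixed order. Let every list consist of $K$ cycles of $r/(K|A|)$. This is a plan, with total $(1-\delta)m+\delta\omega$. Choose an admissible $\eta<\kappa/(8M)$.

*Deviations.* Let $c=v_t+4\delta$. By (IC), and since $u_i-c\le2$, every report $s$ satisfies

$$G_{t\to s}(r;c)\le-(1-\delta)\,4\delta p_s+2\delta p_s\le0 .$$

So complete cycles contribute at most 0 to the partial sums in (3). An incomplete cycle contributes at most $2/(K|A|)$. Therefore (3) is at most

$$-2\kappa+2/K+8\eta M<0 .$$

Every strategy of $t$ thus has a negative expected sum of $u_i-c$.

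*Outcome.* Let $\tilde m$ be the outcome at $\beta=1$. By Lemma 2(a), $\|\tilde m-m\|\le2\delta+2\eta|\Theta|<3\delta$. Restricted to type $t$, the distance is at most $2\delta p_t+2\eta|\Theta|<3\delta p_t$, because $2\eta|\Theta|<w_0\le\delta p_t$. Hence $v_t(\tilde m)>v_t-3\delta$, and so $c<v_t(\tilde m)+\varepsilon$.

Thus (2) holds strictly at $\beta=1$, and the continuity argument shows that $m$ is attainable. Together with Lemma 1, this proves the theorem. ∎

## 4 Exact Equilibria

In an exact equilibrium, an agent who resists temptation must be owed something. The tower is finite, so these debts must eventually be paid. This motivates the second condition below.

**Definition 4.**

1. An outcome $m\in\mathcal P$ is **strict** if (IC) is strict for $s\ne t$ and (IR) can be satisfied strictly.
2. It is **redeemable** if there is a finite list of blocks in which every type occurs, such that the last block containing a type $t$ pays her more than $v_t$ per round.
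3. The game is **full-dimensional** if every type belongs to a pair $\theta$ whose payoff vectors $(u_1(\theta,a),u_2(\theta,a))$, $a\in A$, do not lie on a line.

If $\mathcal P$ has a strict point, then strict points are dense in it by convexity.

Under private values, $m$ is redeemable whenever no type already earns her largest payoff and a single pair of types, however rare, has a distribution on $A$ that gives both more than their values. Indeed, let those two types give every other type her favorite action pair in turn, and put their own block last.

**Theorem 2.** *In a full-dimensional game, every strict and redeemable $m\in\mathcal P$ is exactly attainable with a mediator.*

*Proof.* The exactly attainable set is closed. Both properties of $m$ survive mixing $m$ with a little of $\omega$, and each $\gamma_j$ with a little of the uniform distribution. So we may assume that $m$ and $\gamma$ have full support. Write $G_{t\to s}(\nu)$ for $G_{t\to s}(\nu;v_t(m))$.

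*(a) Compensating round 0.* As in Fudenberg and Maskin [1986], we use full dimension to compensate agents for a randomized punishment. The linear map $\Phi(\nu)=(G_{t\to t}(\nu))_t$ is onto. Indeed, signed measures on a pair $\theta$ as in Definition 4 produce any values in its two coordinates and zero elsewhere. Define

$$z^b_t=\gamma_i(t,b_i)\,\big(v_t-u_i(t,b_i,\gamma_{-i})\big)/|A_{-i}|>0 .$$

Then $\sum_bz^b=-\Phi(\gamma)$. Choose signed measures $e^b$ with $\Phi(e^b)=z^b$ and $\sum_be^b=-\gamma$. To do so, choose all but one by surjectivity and let the sum determine the last.

Put $r^b=m/|A|+w_0e^b$, so that $w_0\gamma+\sum_br^b=m$. Fix $w_0$ small enough that every $r^b$ is positive everywhere and

$$G_{t\to t}(r^b)=w_0z^b_t>0,\qquad G_{t\to s}(r^b)<0\quad(s\ne t). \tag{4}$$

Let $\kappa>0$ be the minimum of $w_0\gamma_i(s,b_i)(v_t-d_t)$ over all $t$, $s$ and $b_i$.

*(b) The lists.* Take the blocks that witness redeemability, and let their weights increase rapidly along the list. Then every suffix in which $t$ occurs has positive $G_{t\to t}$, because her last block dominates her earlier ones.

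Let $g$ be the sum of these blocks. Scale all their weights down until $2|A|\|g\|<\kappa/2$ and every $r^b-g$ is positive everywhere and has the signs in (4). Choose $K$ with

$$2/K<\min\{\kappa/2,\ \min_tG_{t\to t}(g)\}.$$

List $b$ consists of $K$ cycles of $(r^b-g)/K$, followed by the blocks of $g$. A suffix that starts within the cycles has $G_{t\to t}\ge G_{t\to t}(g)-2/K>0$. Hence every suffix of any list in which $t$ occurs has positive $G_{t\to t}$.

*(c) Stability.* Fix this plan and let $\eta\to0$. By Lemma 2(a), the outcome tends to $m$, and its values $\tilde v_t$ tend to $v_t$. We compare expected sums of $u_i-\tilde v_t$. The prescribed strategy has sum 0, by the definition of $\tilde v_t$.

Suppose first that $t$ reports $s\ne t$. Complete cycles contribute negatively to (3), so (3) is at most $-\kappa+2/K+2|A|\|g\|+o(1)<0$.

Suppose next that she is truthful and has reached stage $k$ of list $b$. This is possible only if $t$ occurs in the suffix from $k$. Her expected remaining sum is

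$$X=\frac{\sum_{j\ge k}G_{t\to t}(\tilde\nu^b_j;\tilde v_t)}{\sum_{\theta_{-i}}x^b_k(t,\theta_{-i})}.$$

The numerator has a positive limit and the denominator is at most $\eta|\Theta|$, so $X\to\infty$. Obeying any recommendation yields at least $X-2$. Disobeying yields at most 2, and leaving yields 0.

Finally, suppose that she is truthful and is recommended $b_i$ in round 0. After scaling by $w_0\gamma_i(t,b_i)$, her sum from obeying tends to

$$w_0\gamma_i(t,b_i)\big(u_i(t,b_i,\gamma_{-i})-v_t\big)+\sum_{b_{-i}}w_0z^b_t=0 .$$

Her scaled sum from disobeying is at most $-\kappa+o(1)$.

For small $\eta$, every misreport and every one-step deviation is therefore strictly worse. The continuity argument completes the proof. ∎

## 5 One-Sided Information

The mediator makes break-ups depend on types without revealing those types in advance. When only one side has private information, that side can do this by choosing when to leave.

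Call the informed agents guests, with types $1,\dots,n$, and call the others hosts, with value $v_0$. We say that $m$ has *plain hazing* if there are mixed actions $\alpha_1,\alpha_2$ with

$$u_1(k,a_1,\alpha_2)\le v_k\quad\text{and}\quad u_2(k,\alpha_1,a_2)\le v_0\qquad\text{for all }k,a_1,a_2. \tag{5}$$

Under private values, every $m\in\mathcal P$ has plain hazing: take the action marginals of $\gamma_1$ and $\gamma_2$. The same holds for arbitrary values if each player can *abstain*, meaning that she has an action that always gives both players 0. In that case (IR) forces all values to be nonnegative.

**Theorem 3.** *Let $\Gamma$ be one-sided, and let $m\in\mathcal P$ have plain hazing.*

*(a) The outcome $m$ is attainable without a mediator. In particular, under private values or abstention, the unmediated attainable set is $\mathcal P$.*

*(b) If $\alpha_1,\alpha_2$ are pure, (5) is strict, and (IC) is strict for $s\neq t$, then $m$ is exactly attainable without a mediator.*

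*Proof.* Let $\mu_k=m(k,\cdot)/p_k$ and $y_k=u_2(k,\mu_k)$. Order the types so that $y_1\le\dots\le y_n$. Fix $\delta\in(0,1/3)$ and a large $L$.

The coin leads each pair through hazing 1, phase 1, hazing 2, phase 2, and so on up to phase $n$. Their lengths are independent and geometric. Each hazing has mean length $\delta L$, and in it the partners play $\alpha_1$ and $\alpha_2$. Phase $k$ has mean length $L^k$, and in it the coin draws each action pair from $\mu_k$. A guest of type $k$ leaves when phase $k$ is over. Both partners leave after phase $n$, or after any action of probability zero.

At $\beta=1$, type $k$ starts relationships at rate $p_k/(k\delta L+L+\dots+L^k)$. So $\lambda$ is of order $1/L$. As $L\to\infty$, the outcome tends to a limit $m'$ with:

- mass $q_0=p_1\delta/(1+\delta)$ on type 1 in hazing 1;
- mass $q_1=p_1-q_0$ on type 1 in phase 1;
- mass $q_k=p_k$ on type $k$ in phase $k$, for $k\ge2$.

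Both $m'$ and its values $v'_t$ are within $2\delta$ of those of $m$.

Let $\bar y$ be the average of $y_1,\dots,y_n$ with weights $q_1,\dots,q_n$. Since $v_0=q_0y_1+(1-q_0)\bar y$, we have $\bar y\le v_0+2\delta$. By the ordering, every prefix of the $y_k$ has weighted average at most $\bar y$, and every suffix has weighted average at least $\bar y$.

(a) Let $c=v_t+3\delta$. Let $X$ be the largest expected sum of $u_i-c$ that $t$ can obtain from the start of phase 1.

Compare any strategy with the one that also conforms in the round it skips by leaving, or in which it plays an action of probability zero, and leaves afterwards. Their sums differ by at most 3. The second strategy decides whether to play each round without using that round's draw.

For a guest, every such round has expected payoff below $c$, by (IC) and (5). Hence $X\le3$.

For a host, hazing rounds contribute negatively, and her belief is constant within each hazing or phase. As in Lemma 2, it is optimal for her to leave only at the start of one of them. Hence

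$$\lambda X\le3\lambda+\max_{k\ge0}\sum_{j=1}^kq_j(y_j-c)+o(1)=o(1).$$

In both cases $X=o(L)$. Each round of hazing 1 contributes at most $-3\delta$ in expectation, and it leads to phase 1 with probability at most $1/(\delta L)$. So for large $L$, every strategy has a negative expected sum. By the continuity argument, the convention is $6\delta$-stable for $\beta$ close to 1. Now let $\delta\to0$.

(b) Take $\delta$ small enough that (5), and the inequalities $u_1(k,\mu_j)<v_k$ for $j\ne k$, hold strictly with $v'$ in place of $v$. Let $\tilde v_t$ be the values at $\beta=1$, which tend to $v'_t$. We compare sums of $u_i-\tilde v_t$.

There is $\xi>0$ such that, for large $L$, a hazing round contributes at most $-\xi$ whatever one plays. Also, phase $j$ has negative mean for every guest of type $k\ne j$.

A conforming guest of type $k$ has total sum 0. So in any hazing or phase from phase 1 to phase $k$, his expected remaining sum equals his expected loss in the preceding ones. This is at least $\xi\delta L$, which tends to infinity. If he stays after phase $k<n$, each hazing round costs at least $\xi$, and with probability at most $1/(\delta L)$ it leads to a continuation worth at most 3. Leaving is then strictly better.

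For the host, $v'_0=q_0u_2(1,\alpha_1,\alpha_2)+(1-q_0)\bar y$ and $u_2(1,\alpha_1,\alpha_2)<v'_0$. Hence $\bar y>v'_0$, and $\sum_{j\ge k}q_j(y_j-v'_0)>0$ for every $k\geq 1$. Her expected remaining sum in any hazing or phase after hazing 1 is such a quantity, up to $o(1)$, divided by an entry rate of at most $\lambda$. It also tends to infinity.

So for large $L$, nobody gains by deviating or leaving early after hazing 1. In hazing 1, deviating is strictly worse. Leaving there is a tie for every $\beta$, because hazing 1 is memoryless and the remaining sum is therefore 0. The continuity argument applies to all other comparisons. ∎

After rescaling payoffs, part (b) applies to the efficient outcome of Table 1.

## 6 Computational Problem: OptBayes

**Definition 5 (OptBayes).** Given a game $\Gamma$ with rational data, **OptBayes** asks for an attainable outcome $m$ that maximizes the welfare $\sum_{\theta,a}m(\theta,a)\,(u_1+u_2)(\theta,a)$. **Unmediated OptBayes** allows only unmediated conventions.

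Both attainable sets are closed. They are nonempty, since agents can play a one-shot Bayes–Nash equilibrium and leave after each round. So both maxima exist.

**Corollary 1.** *OptBayes is solvable in polynomial time. So is Unmediated OptBayes for one-sided games with private values or abstention. For an optimal $m$ and any $\varepsilon$, the parameters of a tower convention as in Definition 2 can be computed in time polynomial in the input size and $\log(1/\varepsilon)$.*

*Proof.* By Theorems 1 and 3, we maximize a linear function over $\mathcal P$. Definition 3 gives a linear program of polynomial size. The tower of Section 3.2 is determined by $(\gamma,w_0,r,K,\eta)$, and these can all be chosen with polynomial bit length. ∎

This objective is welfare per round. It ignores the total hazing, whose minimization Berker and Conitzer [2024] prove NP-hard.

Without a mediator, a second type of host already changes the problem.

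**Theorem 4.** *Unmediated OptBayes is (weakly) NP-hard, even with private values and $|\Theta_2|=2$. In some such games, its optimum is strictly below that of OptBayes.*

*Proof.* We reduce from Partition, which is NP-complete [Karp, 1972]. It asks whether positive integers $c_1,\dots,c_n$ can be split into two groups of equal sum.

The host types $H_1,H_2$ have share $1/2$ each. The guests are beggars $B_1,B_2$, with share $1/4$ each, and patrons $P_1,\dots,P_n$, where $P_k$ has share $c_k/(2\sum_\ell c_\ell)$.

An action of either player is to name a *room*. The rooms are the pairs $(B_j,H_j)$ and $(P_k,H_j)$. If both partners name $(s,H_j)$, then:

- a guest of type $s$ earns $(j-1)/2$;
- a host of type $H_j$ earns $1/2$ if $s$ is a patron, and 0 otherwise.

In every other case an agent earns $-1$. Values are private.

Call a round *proper* if both partners name the room given by their true types. The welfare of a proper round is $\frac12\mathbf 1[\text{host is }H_2]+\frac12\mathbf 1[\text{guest is a patron}]$. In any other round it is at most $-1/2$. So an outcome has welfare at most $1/2$, with equality exactly when all its mass is proper.

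With a mediator, welfare $1/2$ is always attainable. Take the proper outcome that splits each patron equally between the hosts. All values are nonnegative and imitating another type yields $-1$, so (IC) holds. A uniformly random room witnesses (IR).

It remains to show that welfare $1/2$ is attainable without a mediator exactly when a partition exists.

*(a) A partition exists.* Assign $B_j$ and the $j$-th group of patrons to $H_j$. A host $H_j$, and any guest assigned to her type, begin by naming $(B_j,H_j)$. They continue for a first phase of geometric length with mean $L$. A beggar then leaves. A patron names his assigned room once while the host repeats her action. Both then name his room for a second phase of mean length $L^2$, and then leave. After any other play, including a mismatch in round 0, both leave.

At $\beta=1$, a relationship with the wrong host lasts one round. With the right host, its mean length is $D_s=L$ for a beggar and $D_s=L+1+L^2$ for a patron. As the groups have equal mass, the steady state has $\pi_2$ uniform, and guest type $s$ starts relationships at rate $2p_s/(D_s+1)$. The improper mass therefore tends to 0 as $L\to\infty$.

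A guest assigned to $H_j$ can never earn more than $(j-1)/2$ in a round, and this is the limit of his value.

A host's value tends to $1/4$. Fix $c\in(1/4,1/2)$. She can earn a positive payoff only after a first phase with a guest assigned to her type. During that phase, he is a patron with probability at most $(L+1)/(L^2+L+2)\le1/L$. So each of its rounds, together with the continuation it may start, contributes at most

$$-c+L^{-2}(L^2+1)\big(\tfrac12-c\big)$$

to her sum of $u_2-c$. This is negative for large $L$. By the continuity argument, welfare $1/2$ is attainable.

*(b) No partition exists.* Suppose a proper outcome $m$ is attainable without a mediator. Each host type has mass $1/4$ with its beggar, and hence mass $1/4$ with patrons. So its value is $1/4$, and some patron $s$ is split between the two hosts. Then $v_s<1/2$. The room $e=(s,H_2)$ has positive mass, and it pays both its owners $1/2$, which is more than their values.

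The following claim is proved in Appendix A.2. The idea is that one of the two owners can collect the time spent in $e$ while avoiding almost everything else.

**Claim 1.** *Let an unmediated convention be $\varepsilon$-stable at some $\beta<1$. Let its outcome $m'$ have improper mass $\iota$, and suppose that*

$$\Delta:=\tfrac12-\varepsilon-\max\{v_s(m'),v_{H_2}(m')\}>0.$$

*Then the proper mass of room $e$ in $m'$ is at most $6\iota/\Delta$.*

As $\varepsilon\to0$ and $m'\to m$, the mass $\iota$ tends to 0 while $\Delta$ has a positive limit. So $e$ has mass 0 in $m$, a contradiction. ∎

## 7 Future Work

Theorem 1 characterizes limits of approximate equilibria. For exact equilibria, we have the same upper bound but only sufficient conditions, and we do not know which non-redeemable outcomes are exactly attainable. We also have no description of the unmediated set with two-sided information, and no upper bound on its complexity.

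The towers require very long lives, since the length of the last stage is exponential in the number of stages. It would be useful to know the smallest possible welfare loss as a function of $\beta$. This is the Bayesian counterpart of minimizing total hazing.

Finally, all impatience in our model comes from retirement, and payoffs reveal nothing about a partner's type. Adding pure time preference, or observed payoffs under interdependent values, may change the attainable set.

## A Missing Proofs

### A.1 Permanent Partners in Table 1

Consider a Nash equilibrium of the discounted game with permanent partners, with or without a mediator. Suppose its normalized discounted distribution of types and actions is within $\varepsilon$ of the efficient outcome.

Let the host follow her strategy until the first round in which her probability of facing a patron is below $1/10$. This probability is conditional on everything she knows, including the action she is about to take. From that round on, let her abstain.

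Before she stops, each $F$ that she plays faces a patron with probability at least $1/10$. Playing $F$ against a patron has weight at most $\varepsilon$, so these rounds have weight at most $10\varepsilon$. She therefore saves at least $1/2-11\varepsilon$ in feeding costs.

The probability that she stops and faces a patron is at most $1/10$, and trade with beggars has weight at most $\varepsilon$. So she gives up at most $2/10+2\varepsilon$. The deviation is profitable whenever $\varepsilon<3/130$, for every discount factor. ∎

### A.2 Proof of Claim 1

We describe strategies by realization weights, as in von Stengel [1996]. Let $h$ range over public histories at the start of a round. For a type $t$, let $x_t(h,a)$ be $\pi_i(t)$ times the probability that $t$ makes all her own choices along $h$, including staying, and then names $a$. Put $x_t(h)=\sum_ax_t(h,a)$.

Let $q(h)$ be $\lambda\beta^{|h|}$ times the probability of the coin tosses in $h$. Then types $(t,t')$ play $(a,a')$ at $h$ with mass $q(h)\,x_t(h,a)\,x_{t'}(h,a')$. Let $\iota(h)$ be the improper mass at $h$, so that $\sum_h\iota(h)=\iota$.

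If $h$ is not the empty history, let $h^-$ be its predecessor and $a^-$ the agent's own last action. A nonnegative function $R$ is a multiple of the weights of some strategy exactly when

$$\sum_aR(h,a)\le R(h^-,a^-)\qquad\text{for all such }h. \tag{6}$$

The slack in (6) is the weight of leaving.

Write $S=x_s$, and let $S'$ be the sum of the weights of all other guest types. Write $T=x_{H_2}$ and $T'=x_{H_1}$. Define two sets of histories recursively:

- $h\in Z_1$ if $S(h)\le S'(h)$, or if $T(h)>T'(h)$ and $h$ is either empty or has $h^-\in Z_1$;
- $h\in Z_2$ if $T(h)\le T'(h)$, or if $S(h)>S'(h)$ and $h$ is either empty or has $h^-\in Z_2$.

By induction on its length, every history lies in $Z_1\cup Z_2$. Put

$$W_i=\sum_{h\in Z_i}q(h)\,S(h,e)\,T(h,e).$$

The proper mass of $e$ is at most $W_1+W_2$. We show that $W_1\le3\iota/\Delta$. The bound on $W_2$ follows from the same argument with the roles exchanged.

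*The deviation.* Define

$$R(h,a)=\begin{cases}S(h,a)&\text{if }h\in Z_1,\\ \min\{S(h,a),S'(h,a)\}&\text{otherwise.}\end{cases}$$

We check (6). If $h^-\in Z_1$, it holds because $R\le S$ and $S$ satisfies (6). If $h^-\notin Z_1$, then $h$ can be in $Z_1$ only when $S(h)\le S'(h)$. Whether or not $h\in Z_1$, we then have

$$\sum_aR(h,a)\le\min\{S(h),S'(h)\}\le R(h^-,a^-).$$

So $\varepsilon$-stability for type $s$ gives

$$\sum_{h,a,t',a'}q(h)\,R(h,a)\,x_{t'}(h,a')\,\big(u_1(s,a,a')-v_s(m')-\varepsilon\big)\le0. \tag{7}$$

Consider the terms with $h\in Z_1$, $t'=H_2$ and $a=a'=e$. They have total weight $W_1$, and their last factor is at least $\Delta$. In every other term the last factor is at least $-3/2$. It suffices to show that the other terms at each $h$ have total weight at most $2\iota(h)$.

**Case 1: $h\notin Z_1$.** If $a$ is a room of $s$, use $R(h,a)\le S'(h,a)$. Otherwise use $R(h,a)\le S(h,a)$. Either way, $R(h,a)$ is at most the weight of guests who name $a$ although it is not one of their rooms. The total is at most $\iota(h)$.

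**Case 2: $h\in Z_1$.** Here the weights in (7) are the actual masses of type $s$. The improper ones sum to at most $\iota(h)$. The remaining proper ones belong to rooms $e'\ne e$ of $s$, and they sum to at most

$$q(h)\sum_{e'}S(h,e')\,T'(h,e').$$

If $S(h)\le S'(h)$, this is at most $q(h)\,S'(h)\sum_{e'}T'(h,e')$. That mass is improper, since a room of $s$ is named against a type other than $s$.

Otherwise $T(h)>T'(h)$, and the sum is at most $q(h)\,T(h)\sum_{e'}S(h,e')$. That mass is also improper, since the pair of types is $e$ and a different room is named. In both cases the remaining proper terms have weight at most $\iota(h)$.

Thus (7) gives $\Delta W_1\le\frac32\cdot2\iota$, as required. ∎
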